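# Learning a perceptron from a single unspecific reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pupil classifies $L$ patterns one after another and is then told only how often it disagreed with a teacher perceptron. We ask how much this one number can teach. Patterns and teacher are uniform on the sphere in $N$ dimensions, $N$ is large, and the pupil may compute without restriction. A single report gives arbitrarily good generalization if $L\ge (CN)^N$, and asymptotically none, for any pupil, if $L\le N^{(1/2-\delta)N}$. For $L=N^\kappa$ with $(\log\log N)^{3/2}\le\kappa\le N^{1-\delta}$, the best overlap with the teacher is of order $\kappa^{1/3}/\sqrt N$. The report is then worth $\kappa^{2/3}$ labelled examples, although it has $\kappa\log_2N$ bits. Successive reports are worth more: for $C\le\kappa\le N$, any fixed accuracy is reached in $O(N\kappa^{-1+\delta})$ periods, and order $N/(\kappa\log N)$ are necessary.

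## 1 Introduction

An agent that is judged only at the end of a long series of decisions receives one number for all its efforts. Kühn and Stamatescu [1] showed that a perceptron can learn from such *unspecific reinforcement* by a two step Hebb rule. In their analysis and its continuations [2, 3], the training periods are short compared with the number $N$ of synapses, and there are very many of them.

Here we turn to the opposite extreme. *Can a single reinforcement be enough, and how long must the period before it be?* The question makes sense because the pupil's answers decide what the error count measures. This freedom is absent in the related problem of learning from label proportions [4, 5], where the teacher's positive labels are counted.

Two earlier results come closest. Balcan and Feldman [6, Theorem 4.4] learn a perceptron from $N+1$ approximate error rates, which amounts to $N+1$ periods of polynomial length. Krieg, Novak and Ullrich [7] recover a vector in $\mathbb R^N$ from $\lceil\log_2N\rceil+1$ adaptive continuous measurements. Their Remark 5 observes that one *random* continuous measurement suffices with high probability, namely a function with distinct constant values on separated cells. Their measurements are exact and arbitrary. An error count is neither: its mean is a very smooth function of the teacher, and it fluctuates. We determine what these two restrictions cost.

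We take the idea of constant values on separated cells from [7], and cut out the cells with random caps, as is done with random balls in [8]. The smoothness of the mean is also the mechanism behind statistical query lower bounds [9], and restricting polynomials to random circles follows Kane [10]. Our upper bounds concern the *exact* count, for pupils that remember all the patterns and whose answers form an arbitrary correlated path.

Section 2 states the problem and the results. Section 3 constructs pupils, section 4 shows what no pupil can do, and section 5 collects the conclusions.

## 2 Perceptrons under unspecific reinforcement with long periods

The teacher $B$ and the patterns $\xi$ are independent and uniform on the unit sphere of $\mathbb R^N$. Standard Gaussian patterns give the same problem. In a training period, $L$ patterns are presented in turn. The pupil answers $s_l=\pm1$ to $\xi_l$, using a random seed, the patterns up to and including $\xi_l$, and all earlier reports. At the end of the period it is told its average error $e$, or equivalently the *report*

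$$Y=\sum_{l=1}^Ls_l\,{\rm sign}(B\cdot\xi_l)=L(1-2e).$$

After $q$ periods it proposes a unit vector $J$, which may depend on everything it has seen. The generalization error is $\epsilon_g=\frac1\pi\arccos(J\cdot B)$.

We write $L=N^\kappa$, and let $R$ be the supremum of $\mathbb E\,J\cdot B$ over all pupils with $q=1$. With $1\ll n\ll N$ labelled examples, Hebb's rule has $N(J\cdot B)^2\approx2n/\pi$. So $NR^2$ measures the worth of a report in examples.

Throughout, $\epsilon\in(0,\frac14)$ and $\delta\in(0,\frac12)$ are fixed, and $N$ is sufficiently large. The positive constants $c,C$ depend only on parameters declared fixed.

**Theorem 1 (one report).**

(a) *If $L\ge(CN)^N$, there is a pupil which, for every teacher, has $\epsilon_g\le\epsilon$ after one period with probability at least $1-\epsilon$.*

(b) *If $L\le N^{(1/2-\delta)N}$, every pupil has $\mathbb E(J\cdot B)^2\le CN^{-2\delta/3}$ after one period. In particular $\epsilon_g\to\frac12$ in probability.*

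**Theorem 2 (two-thirds law).** *For $C\le\kappa\le N^{1-\delta}$,*

$$c\,\kappa^{2/3}\le NR^2\le C\,(\kappa^{2/3}+\log\log N).$$

**Theorem 3 (several reports).** *For $C\le\kappa\le N$, some pupil reaches $\mathbb E\epsilon_g\le\epsilon$ in at most $CN\kappa^{-1+\delta}$ periods. Every pupil that does so needs at least $cN/(\kappa\log N)$ periods.*

Three observations will guide the proofs.

a) The rule of [1], including its changes of the weights within a period, is one of the admitted pupils.

b) For a unit vector $u$, the overlap $u\cdot B$ is subgaussian with variance parameter $1/N$. Given the seed and the patterns, $J$ takes at most $(L+1)^q$ values. The maximal inequality for subgaussian variables therefore gives the *counting bound*

$$N\,\mathbb E(J\cdot B)^2\le Cq\log(L+1).\tag{1}$$

This proves the second half of Theorem 3. For $q=1$ it would allow learning at $L=e^{O(N)}$, which Theorem 1 excludes.

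c) If the pupil answers $\xi$ with mean $\sigma(\xi)$, then $Y/L$ has mean

$$H\sigma(B)=\mathbb E_\xi\,\sigma(\xi)\,{\rm sign}(B\cdot\xi).$$

The hemispherical transform $H$ annihilates spherical harmonics of even degree. It multiplies those of odd degree $j$ by $\pm\gamma_j$, where [11]

$$\gamma_j=\frac{\Gamma(N/2)\,\Gamma(j/2)}{\pi\,\Gamma((N+j)/2)},\qquad \frac{\gamma_{j+2}}{\gamma_j}=\frac j{j+N}.$$

From this ratio, and from $\Gamma(x+a)\ge x^a\Gamma(x)$ for $a\ge1$, we get for odd $k$

$$N^{-k}\le\gamma_k\le\min\{(k/N)^{(k-1)/2},\ (N/k)^{N/2}\}.\tag{2}$$

## 3 Explicit pupils

Say that an odd function $f$ on $[-1,1]$ has *cost* $A$ if there is a function $\sigma$ with $|\sigma|\le1$ such that, for all unit vectors $u$ and $B$,

$$f(u\cdot B)=A\,\mathbb E_\xi\,\sigma(u\cdot\xi)\,{\rm sign}(B\cdot\xi).$$

**Lemma 1.** *Let $f$ have cost $A$, let $u_1,\dots,u_M$ be unit vectors with $M\ge2$, and let $r\ge1$ be an integer. Put $W=(5M)^{2r+1}$ and suppose $L\ge(NAW)^2$. Then a pupil can achieve the following in one period. If $a\in\{0,\pm1\}^M$ has at most $r$ nonzero entries and $|f(u_i\cdot B)-a_i|\le1/W$ for all $i$, it recovers $a$ with probability at least $1-N^{-2}$.*

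*Proof.* There are integers $1\le c_i\le(5M)^{2r}$ for which $\sum a_ic_i$ determines $a$. Indeed, there are fewer than $(5M)^{2r}$ nonzero differences of admissible vectors $a$, and a random choice of the $c_i$ annihilates each with probability at most $(5M)^{-2r}$.

The pupil answers independently with mean $\sum c_i\sigma(u_i\cdot\xi)/\sum c_i$. By Chebyshev's inequality, $Y/L$ is within $N/\sqrt L$ of its mean with probability at least $1-N^{-2}$. Since $\sum c_i\le W/5$, the number $(A\sum c_i)Y/L$ is then within $2/5$ of the integer $\sum a_ic_i$. ∎

The next lemma provides the cells.

**Lemma 2.** *Fix $\eta\in(0,\frac1{10})$ and let $N^{-1/2}\le x_1<1$. Write $\zeta_i=-\log(1-x_i^2)$. There are $x_3>x_2>x_1$ and integers $M\ge2$ and $r\le C$ with*

$$\zeta_2-\zeta_1\ge c/N,\qquad \zeta_3-\zeta_1\le C/N,\qquad \log M\le N\zeta_1+C,$$

*such that independent uniform $u_1,\dots,u_M$ have the following property with probability at least $1-4\eta$. Between $1$ and $r$ of the numbers $|u_i\cdot B|$ lie in $[x_2,x_3]$, and all the others are below $x_1$.*

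*Proof.* The tail $T(x)=\mathbb P(|u\cdot B|\ge x)$ is proportional to $\int_x^1(1-y^2)^{(N-3)/2}dy$. For $y\ge N^{-1/2}$, the derivative of $-(1-y^2)^{(N-1)/2}/y$ lies between $N-1$ and $2N$ times this integrand. In the variable $\zeta=-\log(1-x^2)$ it follows that

$$(N-1)/2\le-\frac{d\log T}{d\zeta}\le N .$$

Also $T(N^{-1/2})\ge c$. Put $\Lambda=\log(1/\eta)$ and $M=\lceil(\Lambda+\eta)/T(x_1)\rceil$. Define $x_2,x_3$ by $MT(x_2)=MT(x_1)-\eta$ and $MT(x_3)=\eta$, and take $r=\lceil(\Lambda+2)/\eta\rceil$. The three inequalities follow.

The property can fail in four ways: a value in $[x_1,x_2)$, a value above $x_3$, no value above $x_2$, or more than $r$ such values. Each has probability at most $\eta$. ∎

Suppose now that $f$ is within $1/W$ of $0$ on $[0,x_1]$ and within $1/W$ of $1$ on $[x_2,x_3]$. By Lemmas 1 and 2, if $L\ge(NAW)^2$, the pupil finds some $J=\pm u_i$ with

$$J\cdot B\ge x_1\quad\text{with probability at least }1-5\eta.\tag{3}$$

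If decoding gives no candidate, it takes $J=u_1$. It remains to find cheap functions $f$.

### Exact plateaus

**Lemma 3.** *Let $2^{-1/2}\le x_1<x_2<1$, $y_i=x_i^{-2}-1$ and $\Delta=y_1-y_2$. There is an odd $f$ of cost $C^N\Delta^{-(N+1)/2}$ which equals $0$ on $[0,x_1]$ and $1$ on $[x_2,1]$.*

*Proof.* Let $\xi^\perp$ be the component of $\xi$ orthogonal to $u$. Let $z=u\cdot\xi/|\xi^\perp|$, and let $\omega$ be the cosine of the angle between $\xi^\perp$ and the corresponding component of $B$. The variables $z$ and $\omega$ are independent, with densities $c_1(1+z^2)^{-N/2}$ and $c_2(1-\omega^2)_+^m$, where $m=N/2-2$ and $c_1,c_2\ge1$.

For $x=u\cdot B>0$ put $y=x^{-2}-1$ and $a=y^{-1/2}$. Then ${\rm sign}(B\cdot\xi)={\rm sign}(az+\omega)$. For a bounded odd $\sigma$, let $\Phi(a)=\mathbb E\,\sigma(z)\,{\rm sign}(az+\omega)$ and $\chi(v)=\sigma(\sqrt v)(1+v)^{-N/2}$. Then $\Phi(0)=0$ and

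$$\Phi'(a)=2c_1c_2\,y^{-m}\int_0^y\chi(v)(y-v)^m\,dv=2c_1c_2\,\Gamma(m+1)\,y^{-m}\,I^{m+1}\chi(y),$$

where $I^\alpha$ is the Riemann–Liouville integral from $0$.

Let $n=\lceil N/2\rceil-1$ and $\psi(y)=[(y-y_2)(y_1-y)]_+^n$. Choose $\chi=\psi^{(n)}$ for even $N$ and $\chi=I^{1/2}\psi^{(n)}$ for odd $N$. In both cases $I^{m+1}\chi=\psi$. Hence $\Phi$ vanishes for $x\le x_1$ and is constant for $x\ge x_2$. Since $y_1\le1$, this constant is at least

$$\Gamma(m+1)\int\psi\ \ge\ n!\,N^{-2}(\Delta/3)^{2n+1}.$$

By Rodrigues' formula, $\psi^{(n)}$ on $[y_2,y_1]$ is $\pm n!\Delta^n$ times a Legendre polynomial. Thus $|\chi|\le2\,n!\Delta^n$ everywhere. For $v\ge2$ and even $N$ we have $\chi(v)=0$. For $v\ge2$ and odd $N$, $n$ integrations by parts give $|\chi(v)|\le n!\Delta^n(v-1)^{-N/2}$. Therefore $|\sigma|\le2\cdot3^{N/2}n!\Delta^n$. Dividing this bound by the height of the plateau gives the stated cost. ∎

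*Proof of Theorem 1(a).* Take $x_1=\cos\pi\epsilon$ and $\eta=\epsilon/5$ in Lemma 2. Then $W\le C^N$ and $\Delta\ge x_2^2-x_1^2\ge c/N$. Lemma 3 gives $A\le C^NN^{N/2}$, so (3) applies when $L\ge(CN)^N$. ∎

### Polynomial plateaus

**Lemma 4.** *Let $N^{-1/2}\le X\le1$, $0<g<1$ and $W\ge2$. Let $F$ be an odd step function on $[-X,X]$ with $|F|\le1$. There is an odd polynomial $f$ of degree $k\le Cg^{-1}\log W$ and cost $N^{3k}$ such that $|f-F|\le1/W$ at every point $X\cos\phi$ for which $F(X\cos\cdot)$ is constant on $[\phi-g,\phi+g]$.*

*Proof.* Convolve $F(X\cos\phi)$ with the normalized kernel $(\sin\frac{n\phi}2/\sin\frac\phi2)^{2j}$, where $n=\lceil30/g\rceil$. The quotient is at least $2n/\pi$ for $|\phi|\le\pi/n$, and at most $\pi/|\phi|$ in modulus for $|\phi|\le\pi$. So the kernel has mass at most $C6^{-2j}$ outside $[-g,g]$, and some $j\le C\log W$ suffices.

The result is an odd polynomial $f$ in $x=X\cos\phi$, bounded by $1$ on $[-X,X]$. By the extremal property of Chebyshev polynomials it is bounded by $(2/X)^k\le N^k$ on $[-1,1]$. Inverting $H$ multiplies the $L^2$ norm by at most $N^k$, by (2). Finally, the polynomials of degree at most $k$ on the sphere form a rotation invariant space of dimension at most $N^{2k}$. On this space $\|\cdot\|_\infty\le N^k\|\cdot\|_2$. ∎

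*Proof of the lower bound in Theorem 2.* Fix a small $\eta$, and take $x_1^2=b/N$ in Lemma 2, with $C\le b\le N/4$. Then $\log M\le3b$, $\log W\le Cb$, $x_2^2-x_1^2\ge c/N$ and $x_3^2-x_1^2\le C/N$.

Put $X=x_3$ and $x_i=X\cos\phi_i$. Then $\sin^2\phi_1-\sin^2\phi_2\ge c/b$ and $\sin\phi_1\le C/\sqrt b$. Hence $\phi_1-\phi_2\ge c/\sqrt b$. Apply Lemma 4 with $g=(\phi_1-\phi_2)/3$ and with the jump of $F$ midway between the two angles. The degree is at most $Cb^{3/2}$, so (3) holds when $\kappa\ge Cb^{3/2}$.

We always have $|J\cdot B|\le\max_i|u_i\cdot B|$, and this maximum has second moment at most $C'b/N$ with an absolute constant $C'$. By Cauchy–Schwarz,

$$\mathbb E\,J\cdot B\ge\big(1-5\eta-\sqrt{5\eta C'}\big)\sqrt{b/N}\ge\tfrac12\sqrt{b/N}.$$

Now choose $b=c\kappa^{2/3}$. ∎

### Several periods

With several periods the pupil can first find out which overlaps lie close to a jump, and then leave them out.

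*Proof of the first half of Theorem 3.* Fix an integer $m\ge2/\delta$ and put $b=\lfloor\kappa^{m/(m+2)}\rfloor$. The notation $o(\cdot)$ refers to $b\to\infty$. Draw a random orthonormal frame $u_1,\dots,u_b$ and write $x_i=u_i\cdot B$. Each $x_i$ has density at most $\sqrt N$.

Put $X=\log b/\sqrt N$, $g_j=b^{-j/m}/\sqrt N$ and $F_0={\rm sign}$. Recursively, let $V_j$ be the set of points within $g_j$ of a discontinuity of $F_{j-1}$, and let $F_j={\rm sign}\cdot1_{V_j}$. The function $F_j$ has at most $3^j$ discontinuities. With probability $1-o(1)$, all $|x_i|\le X$ and, by Markov's inequality, at most $r_j=b^{1-j/m}\log b$ of the $x_i$ lie in $V_j$, for $1\le j\le m+1$. In particular none lies in $V_{m+1}$. Put $r_0=b$.

A *round* consists of $m+1$ periods, numbered $j=m,\dots,0$. Before period $j$ the pupil knows a set $S$ which contains every $i$ with $x_i\in V_{j+1}$. Initially $S$ is empty. It applies Lemmas 1 and 4 to the indices outside $S$, with $F=F_j$, $r=\lceil r_j\rceil$ and $g=g_{j+1}/X$. The degree needed is at most

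$$Cr_j\log b\cdot X/g_{j+1}\le Cb^{1+1/m}\log^3b=o(\kappa),$$

so the period is long enough. The pupil obtains $F_j(x_i)$ for all $i\notin S$. If $j\ge1$, it adds to $S$ the indices where this value is nonzero.

After the round it has labels $\hat t_i\in\{0,\pm1\}$, with $\hat t_i=0$ on $S$. In expectation only $o(b)$ of them differ from ${\rm sign}\,x_i$. The Hebb vector $v=\sum\hat t_iu_i$ satisfies $|v|^2\le b$, and by symmetry $\mathbb Ev=\alpha B$. Cauchy–Schwarz gives

$$\alpha\ge b\,\mathbb E|x_1|-o(b)/\sqrt N\ge b/(2\sqrt N).$$

The average $\bar v$ over $n$ independent rounds therefore has $\mathbb E|\bar v/\alpha-B|^2\le4N/(nb)$. For $J=\bar v/|\bar v|$ we have $\epsilon_g\le|\bar v/\alpha-B|$. So $n=\lceil4N/(\epsilon^2b)\rceil$ rounds suffice. ∎

## 4 Analysis along a random great circle

The remaining bounds follow from one estimate.

**Proposition.** *Let $N\le L\le N^N$, and let $k\le N^2$ be odd with $\gamma_k\le N^{-12}L^{-1/2}$. After one period every pupil has*

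$$N\,\mathbb E(J\cdot B)^2\le C\,(k^{2/3}+\log\log L).$$

The idea is as follows. A report worth $b$ examples must change substantially over angles $b^{-1/2}$, yet be flat to relative precision $e^{-cb}$ near a typical teacher. A polynomial needs degree $b\cdot b^{1/2}$ to do both. The main work is to show that the fluctuations of the exact count offer no way around this.

### The time spent at one value

Let $\mathcal F_l$ be generated by the seed and $\xi_1,\dots,\xi_l$. Then $s_l=\sigma_l(\xi_l)$ for an $\mathcal F_{l-1}$-measurable function $\sigma_l$ with values $\pm1$. The answers do not depend on the teacher, so the report $Y(B)$ is defined for all $B$ at once.

Write $H\sigma_l=P_l+Q_l$, where $P_l$ collects the harmonics of degree at most $k$, and put $P=\sum P_l$. Let $B_\theta=B\cos\theta+B^\perp\sin\theta$ be a uniformly random great circle, independent of $\mathcal F_L$. We write $Y(\theta)$ for $Y(B_\theta)$, and similarly for other functions. Then $P(\theta)$ is a trigonometric polynomial of degree at most $k$. Put $K=(k\log L)^{C_1}$, with $C_1$ a large absolute constant.

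**Lemma 5.** *With probability at least $1-C/N$, the difference $D=Y-P$ satisfies*

$$|D(\theta)-D(\theta')|\le K\big(\sqrt{L|\theta-\theta'|}+1\big)\quad\text{for all }\theta,\theta',\tag{4}$$

*and*

$$\int_{\{\theta:\,Y(\theta)=y\}}\big(|P'(\theta)|+\sqrt L\big)\,d\theta\le CkK^2\log L\quad\text{for all }y.\tag{5}$$

*Proof. Step 1: the high harmonics.* Let $\rho_l=\max_\theta|Q_l'(\theta)|$. A trigonometric polynomial $F$ of degree $j\ge1$ has $\max|F'|\le2j^2\|F\|_2$. Each harmonic component of $\sigma_l$ has norm at most $1$, and $j^4\gamma_j$ decreases along odd $j$ for $N>80$. Averaging over the circle gives

$$\mathbb E\rho_l\le\sum_{j>k\text{ odd}}2j^2\gamma_j\le4k^4\gamma_k\le4N^{-4}L^{-1/2}.$$

By Markov's inequality the event

$$\Omega_0=\Big\{\sum_l\rho_l\,(L-l+1)^{-1/2}\le N^{-3}\Big\}$$

has probability at least $1-8/N$. On it $\sum\rho_l\le\sqrt L$. Each $H\sigma_l$ is $(2/\pi)$-Lipschitz in $\theta$, so on $\Omega_0$ we also have $|P'|\le L$.

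*Step 2: proof of (4).* Condition on the circle and put $U=Y-\sum H\sigma_l$. For two angles at distance $h\le\pi$, the difference $U(\theta)-U(\theta')$ is a sum of $L$ martingale increments. These are bounded by $4$ and have conditional variances at most $4h/\pi$. By the martingale Bernstein inequality [12], the difference is at most $C(\sqrt{Lh}+1)\log L$ in modulus, except with probability $L^{-4}$.

Apply this to all pairs from a grid of $L$ equally spaced angles. Except with probability $1/L$, no grid cell is crossed by more than $C\log L$ of the hyperplanes orthogonal to the patterns. Then $U$ varies by at most $C\log L$ within each cell. Since $D=U+\sum Q_l$, Step 1 gives (4).

*Step 3: equal reports at many points.* Put $p=\lceil10k\log L\rceil$ and $d=p-2k$, and let $n$ be a power of $2$ in $[36p^2,72p^2]$. Fix $\theta_0<\dots<\theta_p$ in an arc of length $h\le\pi$, with gaps $h_i=\theta_i-\theta_{i-1}\ge h/n$. We claim that

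$$\mathbb P\big(\Omega_0\text{ and }Y(\theta_0)=\dots=Y(\theta_p)\big)\le C\big(K_0/\sqrt{Lh}\big)^d,\qquad K_0=(k\log L)^C.\tag{6}$$

Condition on the circle again. To a function $F(\theta)$ associate the vector in $\mathbb R^p$ with coordinates $\frac12\sqrt{\pi/h_i}\,(F(\theta_i)-F(\theta_{i-1}))$. Project it onto a fixed $d$-dimensional subspace orthogonal to the vectors of all trigonometric polynomials of degree at most $k$. Let $\eta_l$ be the image of the function $s_l\,{\rm sign}(B_\theta\cdot\xi_l)$, and let $Z_l=\eta_1+\dots+\eta_l$. Equal reports imply $Z_L=0$.

A random hyperplane crosses at most one gap, and it crosses the $i$-th with probability $h_i/\pi$. Thus, whatever the pupil answers,

$$\mathbb E[\eta_l\eta_l^{\mathsf T}\mid\mathcal F_{l-1}]=I_d,\qquad|\eta_l|\le\beta:=\sqrt{\pi n/h},\qquad\big|\mathbb E[\eta_l\mid\mathcal F_{l-1}]\big|\le2\rho_l.$$

The last bound holds because the projection removes $P_l$.

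We now use Lindeberg's method with the heat kernel. Put

$$m=\sqrt{8d\log L}\le N^3,\qquad\tau_l=(\beta dm^3)^2+L-l,\qquad\Phi_l(z)=\tau_l^{-d/2}e^{-|z|^2/2\tau_l}.$$

Let $z=Z_{l-1}$, and suppose first that $|z|\le m\sqrt{\tau_l}$. Then $\Phi_l(Z_l)=\Phi_l(z)e^x$, where

$$x=-\frac{z\cdot\eta_l}{\tau_l}-\frac{|\eta_l|^2}{2\tau_l},\qquad|x|\le\frac{2m|\eta_l|}{\sqrt{\tau_l}}\le1.$$

Use $e^x\le1+x+x^2/2+|x|^3$ and $\mathbb E[|\eta_l|^3\mid\mathcal F_{l-1}]\le\beta d$ to obtain

$$\mathbb E[e^x\mid\mathcal F_{l-1}]\le1+\frac{|z|^2}{2\tau_l^2}-\frac d{2\tau_l}+e_l,\qquad e_l=C\Big(\frac{m\rho_l}{\tau_l^{1/2}}+\frac{\beta dm^3}{\tau_l^{3/2}}\Big).$$

The ratio $\Phi_{l-1}(z)/\Phi_l(z)$ is at least $\frac12$, and at least $1+|z|^2/2\tau_l^2-d/2\tau_l-m^2/\tau_l^2$. If instead $|z|>m\sqrt{\tau_l}$, then $\Phi_l(Z_l)\le e^{-m^2/4}=L^{-2d}$. After enlarging the constant in $e_l$, we have in both cases

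$$\mathbb E[\Phi_l(Z_l)\mid\mathcal F_{l-1}]\le(1+e_l)\,\Phi_{l-1}(Z_{l-1})+L^{-2d}.$$

The $e_l$ are $\mathcal F_{l-1}$-measurable, so iteration gives $\mathbb E[\Phi_L(Z_L)\prod_l(1+e_l)^{-1}]\le2L^{-d/2}$. On $\Omega_0$ we have $\sum e_l\le C$. Hence $\mathbb P(\Omega_0,\,Z_L=0)\le C(\tau_L/L)^{d/2}$, which is (6).

*Step 4: level sets in arcs.* We show that, outside an event of probability $C/N$, every dyadic arc $I$ of length $h\le\pi$ satisfies

$$\big|\{\theta\in I:\ Y(\theta)=y\}\big|\le K\sqrt{h/L}\quad\text{for all }y.\tag{7}$$

Only arcs with $h>1/L$ can violate (7), and there are at most $CL$ of them. Let $I$ be a shortest violating arc, and let $S$ be the offending level set in $I$. Each dyadic subarc of length $h/n$ satisfies (7), so it contains at most a fraction $1/(6p)$ of $S$. The points within $h/n$ of a given point therefore make up at most a fraction $1/(2p)$. Consequently the $(p+1)$-tuples in $S$ with mutual distances at least $h/n$ have volume at least $(|S|/2)^{p+1}$.

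By (6), Fubini's theorem and Markov's inequality, the probability that $\Omega_0$ holds and a given $I$ is a shortest violating arc is at most

$$\frac{Ch^{p+1}(K_0/\sqrt{Lh})^d}{\big(\frac12K\sqrt{h/L}\big)^{p+1}}\le C\Big(\frac{2K_0}K\Big)^{p+1}(\pi L)^{k+1/2}\le CL^{-3}.$$

Here we have chosen $C_1$ so that $K\ge2eK_0$. A union bound proves (7).

*Step 5: proof of (5).* By (7), each level set has measure at most $CK/\sqrt L$. For $\sqrt L\le G\le L$, the set $\{|P'|>G\}$ consists of at most $2k$ arcs. Suppose two points of one such arc, at distance $h$ along it, have the same report. Then (4) gives $Gh\le K(\sqrt{Lh}+1)$, so $h\le4K^2L/G^2$.

The part of a level set in this arc is thus covered by two dyadic arcs of length at most $\min(\pi,8K^2L/G^2)$. By (7),

$$\big|\{Y=y,\ |P'|>G\}\big|\le CkK^2/G.$$

Integration over $G$ yields (5). ∎

### Two further estimates

The first says that a polynomial is seldom very flat.

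**Lemma 6.** *Let $F$ be a trigonometric polynomial of degree at most $k$, let $0<w\le\frac12$ and $\lambda>0$. The set of $\theta$ with $\max_{|\theta'-\theta|\le w}|F(\theta')|>e^\lambda|F(\theta)|$ has measure at most $Ckw/\lambda$.*

*Proof.* We may assume $F\ne0$. After reflecting zeros in the unit circle, $|F(\theta)|$ is a constant times $\prod_{j\le n}|1-a_je^{i\theta}|$, with $n\le2k$ and $|a_j|\le1$. Put $u(z)=\sum\log|1-a_jz|$ and $r=1-w$. Since $|1-ra|^2\ge r|1-a|^2$ for $|a|\le1$,

$$u(e^{i\theta'})\le u(re^{i\theta'})+2kw.$$

The function $\Psi(z)=\sum(1-a_jz)^{-1}$ has nonnegative real part in the disc, $\Psi(0)=n$, and $|\nabla u|=|\Psi-n|/|z|$. The segment from $e^{i\theta}$ to $re^{i\theta'}$ has length at most $2w$, avoids $|z|<\frac14$, and lies in a nontangential region of fixed aperture. Therefore

$$u(e^{i\theta'})-u(e^{i\theta})\le Cw\,(k+\Psi^*(\theta)),$$

where $\Psi^*$ is the nontangential maximal function. For an analytic function with nonnegative real part and real $\Psi(0)$, Kolmogorov's inequality [13, Ch. III] states that $|\{\Psi^*>s\}|\le C\Psi(0)/s$. This proves the lemma for $\lambda\ge Ckw$. For smaller $\lambda$ the claim is trivial. ∎

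The second says that a small move of the teacher changes the report noticeably. Let $\mu$ be the law of $Y(B)$ given $\mathcal F_L$. Take independent standard Gaussian vectors $X,X'$, let $B=X/|X|$, and let $B'$ be the direction of $X_w=X\cos w+X'\sin w$.

**Lemma 7.** *For $0<w\le\frac14$ and $0<a<1$, the closed interval between $Y(B)$ and $Y(B')$ has $\mu$-measure greater than $a$, except with probability $Ca^{w^2/4}$.*

*Proof.* Condition on $\mathcal F_L$. For integers $0\le i\le1/a$, let $A_i$ be the set of $y$ with $\mu(y)\le a$ and $ia\le\mu((-\infty,y))<(i+2)a$. Then $\mu(A_i)\le3a$. If the interval has measure at most $a$, both reports lie in one $A_i$.

Nelson's hypercontractive inequality [14] gives $\mathbb P(X\in E,\,X_w\in E)\le\mathbb P(X\in E)^{2/(1+\cos w)}$ for every Borel set $E$. The exponent is at least $1+w^2/4$. Summing over $i$ proves the lemma. ∎

### Proof of the Proposition

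Let $C(k^{1/3}+\sqrt{\log\log L})\le t\le\sqrt N$, and put

$$x=t/k^{1/3},\qquad w=\sqrt x/t\le\tfrac14,\qquad\lambda=t^2/16,\qquad a=e^{-\lambda}.$$

Take the great circle that leads from $B$ towards $B'$. It is uniformly distributed, and $B'=B_{\theta'}$ with $0\le\theta'\le2w$, except with probability $C/N$. Let $\Omega$ be the event that (4) and (5) hold. This event is invariant under shifts of $\theta$.

Apply Lemma 5, Lemma 6 with $F=P'$ and window $2w$, and Lemma 7. Since $kw/t^2=x^{-5/2}$, we find that, outside an event of probability

$$C\big(x^{-5/2}+e^{-x/64}+1/N\big),\tag{8}$$

the following three statements hold:

- $\Omega$ occurs;
- $|Y(\theta')-Y(0)|\le e^\lambda|P'(0)|+2K\sqrt L$;
- the interval between $Y(0)$ and $Y(\theta')$ has $\mu$-measure greater than $a$.

For integers $|y|\le L$ define $\nu(y)=\sum_{y'}\mu(y')/(1+|y-y'|)$. Then $\nu$ is $\mathcal F_L$-measurable and $\sum_y\nu(y)\le C\log L$. The last two statements imply

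$$1\le3Ke^{t^2/8}\,\nu(Y(0))\,\big(|P'(0)|+\sqrt L\big).\tag{9}$$

Let $J(y)$ be the pupil's proposal on receiving the report $y$. It is $\mathcal F_L$-measurable. Let $\mathcal T$ be the set of $y$ for which the projection of $J(y)$ on the plane of the circle has length at least $t/\sqrt N$. The plane is independent of $\mathcal F_L$, so

$$\mathbb P(y\in\mathcal T\mid\mathcal F_L)=(1-t^2/N)^{(N-2)/2}\le e^{-t^2/4}.$$

If $\sqrt N|J\cdot B|\ge t$, then $Y(0)\in\mathcal T$. By (9), the probability that this happens outside the exceptional event is at most

$$3Ke^{t^2/8}\,\mathbb E\Big[1_\Omega\,1_{\mathcal T}(Y(0))\,\nu(Y(0))\,\big(|P'(0)|+\sqrt L\big)\Big].$$

By shift invariance we may replace the angle $0$ by an average over the circle. Splitting this average according to the value of $Y$ and applying (5), we bound the expression by

$$CkK^3\log L\;e^{t^2/8}\;\mathbb E\sum_{y\in\mathcal T}\nu(y)\ \le\ CkK^3(\log L)^2e^{-t^2/8}\ \le\ e^{-t^2/16}.$$

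Adding (8) gives a bound on $\mathbb P(\sqrt N|J\cdot B|\ge t)$. Its integral against $2t\,dt$ over the stated range is at most $Ck^{2/3}$. Smaller values of $t$ contribute at most $C(k^{2/3}+\log\log L)$. ∎

*Proof of Theorem 1(b).* For $L<N$ use (1). Otherwise take an odd $k$ between $2N^{3/2-\delta}$ and $3N^{3/2-\delta}$. By (2), $\gamma_k\le2^{-N/2}L^{-1/2}$. The Proposition applies, and $k^{2/3}\le CN^{1-2\delta/3}$. ∎

*Proof of the upper bound in Theorem 2.* Let $k$ be the least odd integer above $60\kappa/\delta$. Then $k\le N^{1-\delta/2}$, and (2) gives $\gamma_k\le N^{-\delta(k-1)/4}\le N^{-12}L^{-1/2}$. Apply the Proposition, noting that $\log\log L=\log\kappa+\log\log N$. ∎

## 5 Summary and Discussion

We have studied the feedback of [1] when the training periods are few and long. For isotropic patterns, a uniform teacher and large $N$, the findings are these.

a) One reinforcement can teach the whole perceptron. The shortest period that does so has $\log L$ of order $N\log N$, a factor $\log N$ more than counting suggests.

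b) For $(\log\log N)^{3/2}\le\kappa\le N^{1-\delta}$, a single report after $N^\kappa$ decisions is worth $\kappa^{2/3}$ examples, up to constant factors. Neither a correlated path of answers nor a perfect memory for the patterns improves this order.

c) Periods of sufficiently large polynomial length allow learning with a number of reports that is an arbitrarily small fraction of the number of synapses. If $\log L=N^a$ with $0<a<1$, the optimal number of periods is $N^{1-a+o(1)}$. An average period of such a sequence is worth $N^{a-o(1)}$ examples, while an isolated one is worth $N^{2a/3+o(1)}$.

The pupils of section 3 give up answering correctly in order to make the report informative, and the one in Theorem 1(a) stores exponentially many directions. They mark the limits of the feedback and are not proposed as biological mechanisms. They use the average error only to precision of order $N/\sqrt L$, so they are also statistical query algorithms.

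Several points remain open. Theorem 1 places the critical value of $\log L/(N\log N)$ between $\frac12$ and $1$, and we have not determined it. We do not know whether the term $\log\log N$ in Theorem 2 can be removed, and the bounds of Theorem 3 differ by a factor $\kappa^\delta\log N$. Finally, the proofs use rotation invariance and the sequential presentation of the patterns. They do not cover the Ising inputs of [1], or pupils that see a whole period before answering.
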